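\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\vol}{\operatorname{vol}}

\title{The Price of Straight Flight in Congested Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Congested transport becomes accessible to Sinkhorn-type algorithms when every vehicle moves along a segment. We compare this model with Wardrop routing along arbitrary curves, for a penalty equal to the $p$-th power of the traffic through space-time cells of size $h$. For common departure and arrival times, and in every dimension, there is a sharp transition at $p=3$. If the critical exponent of the Wardrop problem exceeds $3$, straight flights have the same critical exponent, and the independent coupling attains it. If it equals $3$, the traffic of every straight plan can be singular. We also determine, for every $p>1$, the exact power of $1/h$ that straight flight can cost. As an application, entropic transport with cell congestion has a continuum limit throughout the resulting range. The proofs rest on an incidence estimate for lines in every dimension, deduced from the planar two-ends Furstenberg theorem of Wang and Wu.
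\end{abstract}

\section{Introduction}\label{sec:intro}

In congested transport, the cost of a route depends on the traffic that shares it. The subject goes back to Wardrop and Beckmann \cite{Wardrop,Beckmann}. In the continuous formulation of Carlier, Jimenez and Santambrogio \cite{CJS}, the unknown is a probability measure on curves, and one minimizes a convex function of the traffic intensity. For power penalties, finiteness of the minimum is governed by a negative Sobolev norm of the marginals \cite{BP}.

Entropic regularization makes optimization over couplings fast \cite{Cuturi}, but a coupling does not specify routes. In their model of unmanned aerial vehicle (UAV) relocation, Kazeykina, Ren, Wang and Zhang \cite{KRWZ} send each vehicle along a segment and penalize the traffic through the cells of a space-time partition. Congestion is then a convex functional of the coupling, and they minimize its sum with the entropy by an exponentially convergent Sinkhorn--Frank--Wolfe (SFW) flow. Their partition is fixed. This leaves two questions about the model: how much congestion is created by forbidding detours, and does the problem survive when the cells shrink?

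We work in the slab $\mathcal Z=[0,1]\times\R^d$, $d\ge1$, whose first coordinate is time. For dyadic $r\le1$, let $\cA_r$ be the partition of $\mathcal Z$ into half-open dyadic cubes $J\times I$ of side $r$, with the time $t=1$ attached to the last layer. Fix a mesh $h\in\{2^{-1},2^{-2},\dots\}$. A \emph{routing} from $\mu$ to $\nu$ is a probability measure $Q$ on continuous curves in $\mathcal Z$ whose endpoints have laws $\mu$ and $\nu$. Writing $Q[A]$ for the mass of the curves that meet a cell $A$, we set
\begin{equation}\label{eq:F}
g_h^Q=\sum_{A\in\cA_h}h^{-d}Q[A]\,\mathbf 1_A,
\qquad
F_{p,h}(Q)=\int_{\mathcal Z}(g_h^Q)^p=h^{d+1-dp}\sum_{A\in\cA_h}Q[A]^p .
\end{equation}
A coupling $\pi\in\Pi(\mu,\nu)$ is identified with the routing that joins each pair of points by a segment. Up to a constant factor, $F_{p,h}(\pi)$ is the penalty of \cite{KRWZ} for cubic cells, a power function and flights at constant speed. The \emph{Wardrop value} and the \emph{straight value} are
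\[
W_{p,h}=\inf_{Q}F_{p,h}(Q),\qquad
S_{p,h}=\inf_{\pi\in\Pi(\mu,\nu)}F_{p,h}(\pi).
\]
Their critical exponents are
\[
p_W=\sup\{p\ge1:\sup_hW_{p,h}<\infty\},\qquad
p_S=\sup\{p\ge1:\sup_hS_{p,h}<\infty\}.
\]
Clearly $1\le p_S\le p_W\le\infty$.

Our main result is that, for common departure and arrival times,
\[
p_W>3\quad\Longrightarrow\quad p_S=p_W
\]
in every dimension, whereas $p_W=3$ is compatible with $p_S=1$. The implication follows from an inequality that is uniform in the mesh and in the marginals. Below the threshold we compute the worst possible growth exponent of $S_{p,h}$ among marginals with bounded $W_{p,h}$. For staggered schedules we prove a version in which an arbitrarily small fraction of the flights is cancelled.

The classical estimates for transport along segments start from an $L^p$ bound on a marginal \cite{McCann,DPP,Santambrogio}. Here they give, by displacement convexity, $S_{p,h}\le Ch^{-1}W_{p,h}$ for common departure and arrival times. For singular marginals the question belongs to projection theory \cite{Marstrand,Mattila,DOV}. If both marginals give mass $O(r^{d-\gamma})$ to balls of radius $r$, with $0<\gamma<1/2$, then Fourier estimates and interpolation place the straight traffic in $L^q$ for $q<1/\gamma$. Curved routes reach every $q<1+1/\gamma$. We close this gap of one unit, and we need no such pointwise hypothesis.

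The deep input is the planar two-ends theorem of Wang and Wu \cite{WW}, which builds on the solution of the Furstenberg set conjecture \cite{OS,RW}. The closest earlier work is that of Demeter and O'Regan \cite{DO}, following Demeter and Wang \cite{DW}. They deduce from \cite{WW} planar incidence bounds for product-like families. Condition \eqref{eq:spread} below is a higher-dimensional form of their rectangular condition, and the case $d=1$, $p=3$ of Proposition~\ref{prop:spread} is essentially \cite[Theorem 1.5]{DO}. We also use Wolff's two-ends reduction \cite{Wolff}, slicing by planes in the spirit of \cite{Mattila,OSW}, and the velocity averaging argument of \cite{GLPS}.

Section~\ref{sec:main} states the comparison theorems. Section~\ref{sec:UAV} applies them to the entropic relocation problem. The proofs are in Section~\ref{sec:proofs}.

\subsection{Notation}

\noindent\textbf{Constants:} We write $X\lesssim Y$ if $X\le CY$, and $X\lessapprox Y$ if $X\le C_\eta h^{-\eta}Y$ for every $\eta>0$. Constants may depend on $d$, on fixed exponents and on a bound for the supports. They never depend on $h$. We write $|E|$ for the Lebesgue measure of a set and $|\pi|$ for the mass of a measure.

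\smallskip\noindent\textbf{Lines:} The line $\ell(t)=a+tv$, $0\le t\le1$, is identified with $(a,v)\in\R^{2d}$. Measures on lines are finite and carried by a fixed bounded set, and \eqref{eq:F} applies to them. For such a measure $\pi$, let $\rho_t$ be its image under $\ell\mapsto\ell(t)$, and let $\rho_\pi=dt\,\rho_t(dz)$ be its occupation measure.

\smallskip\noindent\textbf{Relative entropy:} $H(\pi\,\|\,R)=\int\log(d\pi/dR)\,d\pi$ if $\pi\ll R$, and $+\infty$ otherwise.

\section{Main Results}\label{sec:main}

Throughout, departures and arrivals take place in separate time windows.

\begin{assumption}\label{ass}
The probability measures $\mu$ and $\nu$ are carried by $[0,\frac13]\times[0,1)^d$ and $[\frac23,1]\times[0,1)^d$, respectively.
\end{assumption}

The marginals are \emph{synchronous} if all departures occur at $t=0$ and all arrivals at $t=1$. We then regard them as measures on $[0,1)^d$. In general, the crowding that a marginal forces around itself is measured by
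\[
\cC_{p,h}(\mu)=\max_{h\le r\le1,\ r\text{ dyadic}}\ r^{d+1-dp}\sum_{A\in\cA_r}\mu(A)^p\ \ge1 .
\]
The next two bounds are elementary. The first is a discrete trace inequality, and the second uses a random stopover, as in \cite{VB}.

\begin{proposition}[Bounds on the Wardrop value]\label{prop:W}
Let $p>1$.
\begin{enumerate}
\item[(i)] $\cC_{p,h}(\mu)+\cC_{p,h}(\nu)\lesssim W_{p,h}$.
\item[(ii)] For synchronous marginals, put $m(t)=t^{-d}\sup_z(\mu+\nu)(B(z,t))$. Then
$W_{p,h}\lesssim h\sum_{j=1}^{1/h}m(jh)^{p-1}$.
\end{enumerate}
\end{proposition}

Above the cubic exponent, the necessary condition (i) is sufficient for straight flights at every smaller exponent.

\begin{theorem}[The cubic threshold]\label{thm:main}
Let $p>3$ and $1\le q<p$. There are constants $C,C'$, depending only on $d,p,q$, such that for all synchronous marginals and every mesh $h$,
\begin{equation}\label{eq:main}
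S_{q,h}\le F_{q,h}(\mu\otimes\nu)
\le C\bigl(\cC_{p,h}(\mu)\,\cC_{p,h}(\nu)\bigr)^{q/p}
\le C'\,W_{p,h}^{2q/p}.
\end{equation}
In particular, $p_W>3$ implies $p_S=p_W$. On the other hand, in every dimension there are synchronous marginals with $p_W=3$ and $p_S=1$.
\end{theorem}

We next compare the two values at the same exponent. For $\gamma=k+\beta$ with $k\in\{0,1,\dots\}$ and $0\le\beta<1$, define
\[
\chi(\gamma)=k+(2\beta-1)_+,
\qquad
\kappa(p)=(p-1)\min\Bigl\{\chi\Bigl(\frac1{p-1}\Bigr),\,d\Bigr\}.
\]
The function $\chi$ is continuous and nondecreasing. We have $\kappa(p)=(3-p)_+$ for $p\ge2$, and $\kappa(p)=0$ exactly when $p\ge3$.

\begin{theorem}[The price of straight flight]\label{thm:price}
Let $p>1$ and $\eta>0$.
\begin{enumerate}
\item[(i)] For all synchronous marginals and every $h$,
\[
S_{p,h}\le F_{p,h}(\mu\otimes\nu)\le C(d,p,\eta)\,h^{-\kappa(p)-\eta}\,W_{p,h}^2 .
\]
\item[(ii)] There are synchronous marginals with $\sup_hW_{p,h}<\infty$ and $S_{p,h}\gtrsim h^{-\kappa(p)+\eta}$ for every $h$.
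\item[(iii)] For each $h=4^{-n}$, $n\ge1$, there are synchronous marginals with $W_{3,h}\lesssim1$ and $S_{3,h}\gtrsim\log(1/h)$.
\end{enumerate}
\end{theorem}

\begin{remark}
No bound $S_{p,h}\lessapprox W_{p,h}$ holds for $p>2$. Indeed, let $\mu=\nu$ be uniform on $[0,h)\times[0,1)^{d-1}$. Proposition~\ref{prop:W} gives $W_{p,h}\lesssim h^{2-p}$, while straight flights stay in the same thin region, so $S_{p,h}\gtrsim h^{1-p}$. At $p=3$ the square in (i) is therefore optimal. By (iii), the factor $h^{-\eta}$ cannot be dropped there either. We do not know whether \eqref{eq:main} holds at $q=p$ when $p>3$.
\end{remark}

The upper bounds come from a criterion that does not require a product structure. A measure $\pi$ on lines is \emph{$\gamma$-spread at scale $h$} if
\begin{equation}\label{eq:spread}
\pi\{\ell:\ |\ell(t_0)-z|\le r,\ |v-v_0|\le\theta\}\le(r\theta)^{d-\gamma}
\end{equation}
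for all $t_0\in[0,1]$, $z,v_0\in\R^d$ and $h\le r\le\theta\le1$. This limits the mass of vehicles that fly in close formation at any given moment.

\begin{proposition}[Congestion of spread plans]\label{prop:spread}
Let $0<\gamma\le\frac12$ and $p=1+1/\gamma$. If $\pi$ is $\gamma$-spread at scale $h$, then $F_{p,h}(\pi)\lessapprox|\pi|$. If $\gamma<\frac12$ and $\pi$ is $\gamma$-spread at every scale, then $\sup_hF_{q,h}(\pi)<\infty$ for $1\le q<p$.
\end{proposition}

Staggered schedules have an additional obstruction. Let $\mu$ and $\nu$ be uniform on the intersections of their windows with the hyperplane $\{z_1=0\}$. The disjoint routes $(t,0,z')\to(\frac12,\frac12-t,z')\to(1-t,0,z')$ show that $p_W=\infty$, yet every straight flight stays in the hyperplane. Once hyperplanes are excluded, almost all of the mass can fly straight.

\begin{theorem}[Staggered schedules]\label{thm:stag}
Suppose that Assumption~\ref{ass} holds, that $p_W>3$, and that $\mu$ and $\nu$ vanish on every hyperplane of $\R^{1+d}$. Let $\pi\in\Pi(\mu,\nu)$ satisfy $\pi\ll\mu\otimes\nu$, and let $\zeta>0$. Then there is a Borel set $G$ with $\pi(G)\ge1-\zeta$ such that
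\[
\sup_hF_{q,h}(\mathbf 1_G\pi)<\infty\qquad\text{for all }1\le q<p_W .
\]
\end{theorem}

\section{Application to UAV Relocation}\label{sec:UAV}

\subsection{The Continuum Limit}

Let the marginals be synchronous, let $c$ be a bounded Borel flight cost, and let $dR\propto e^{-c/\varepsilon}d(\mu\otimes\nu)$ be a probability measure. The relocation problem of \cite{KRWZ} at mesh $h$ is to minimize
\[
V_h(\pi)=H(\pi\,\|\,R)+F_{q,h}(\pi)\qquad\text{over }\Pi(\mu,\nu).
\]
A typical flight of velocity $v$ meets about $(1+|v|_1)/h$ cells. We therefore define the traffic intensity $i_\pi$ by
\[
\int\varphi\,di_\pi=\iint_0^1\varphi(t,\ell(t))\,(1+|v|_1)\,dt\,d\pi(\ell),
\]
and we put $V_0(\pi)=H(\pi\,\|\,R)+\|i_\pi\|_{L^q}^q$. The last term is infinite unless $i_\pi$ has a density in $L^q$.

\begin{theorem}[Vanishing cell size]\label{thm:limit}
Suppose that $p_W>3$ and $1<q<p_W$. Then $V_h$ and $V_0$ have unique minimizers $\pi_h$ and $\pi_0$. As $h\to0$, we have $\min V_h\to\min V_0<\infty$, and $\pi_h\to\pi_0$ in total variation.
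\end{theorem}

For $q>p_W$ the values $\min V_h$ are unbounded. The hypothesis $p_W>3$ cannot be weakened to $p_W\ge3$, by Theorem~\ref{thm:main}.

There is also a consequence for the algorithm. Take marginals on finite grids, $p>3$ and $2\le q<p$, and start the SFW flow at $P_0=\mu\otimes\nu$. Then \cite[Theorem 2.10]{KRWZ} and \eqref{eq:main} give
\[
H(P_t\,\|\,\pi_h)\le e^{-t}\bigl(\varepsilon^{-1}\operatorname{osc}c+C'W_{p,h}^{2q/p}\bigr).
\]
The discretization enters this bound only through the congestion of the best curved routing.

\subsection{The Quadratic Penalty}

The experiments of \cite{KRWZ} use $d=2$ and a quadratic penalty. Here $\kappa(2)=1$, and a simple configuration shows the loss. Let all stations lie along one road, so that $\mu=\nu$ is uniform on $\{0\}\times[0,1)$. Straight flights remain above the road, whence $S_{2,h}\gtrsim1/h$. With a single stopover, Proposition~\ref{prop:W}(ii) gives $W_{2,h}\lesssim\log(1/h)$.

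If a marginal has an atom, as in those experiments, then Proposition~\ref{prop:W}(i) shows that $W_{2,h}$ itself grows at least like $1/h$. In that case no choice of routes keeps \eqref{eq:F} bounded, and the cell size has to be regarded as a physical parameter.

\section{Proof of the Main Results}\label{sec:proofs}

\subsection{Proof of Lemmas and Propositions}

\begin{proof}[Proof of Proposition~\ref{prop:W}]
(i) Fix a routing $Q$, a dyadic $r\in[h,1]$ and $A\in\cA_r$. Let $A^*$ be the union of $A$ and its neighbours in $\cA_r$. A route that starts in $A$ must advance by at least $1/3$ in time. Stop it when it first reaches sup-norm distance $r/3$ from its starting point. By then it has met at least $r/(3h)$ cells of $\cA_h$, all contained in $A^*$. Hence $\int_{A^*}g_h^Q\ge r\mu(A)/3$, and H\"older's inequality gives
\[
\int_{A^*}(g_h^Q)^p\gtrsim r^{d+1-dp}\mu(A)^p .
\]
The sets $A^*$ have bounded overlap, so we can sum over $A$. The argument for $\nu$ is the same.

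(ii) Let $X\sim\mu$, $Y\sim\nu$ and $U$ be independent, with $U$ uniform on $[0,1)^d$. Let $Q$ be the law of the broken line $(0,X)\to(\frac12,U)\to(1,Y)$. Consider a cell $[t-h,t)\times I$ with $t\le\frac12$, and let $z$ be the centre of $I$. If the route meets this cell, then $|(1-2t)X+2tU-z|\lesssim h$. This forces $|X-z|\lesssim t$, and given $X$ it has probability $O((h/t)^d)$. Thus $g_h^Q\lesssim m(t)$ on this time layer. The speed is bounded, so the integral of $g_h^Q$ over the layer is $O(h)$. Sum over the layers, treating the second half of the journey symmetrically.
\end{proof}

We now estimate how many lines can visit a small set often. For dyadic $\delta\le1$, put $\mathbb T_\delta=\delta\mathbb Z\cap[0,1)$. For a family $E=(E_t)_{t\in\mathbb T_\delta}$ of bounded open subsets of $\R^d$, define
\[
T_E(\ell)=\{t\in\mathbb T_\delta:\ell(t)\in E_t\},
\qquad
\vol_\delta(E)=\delta\sum_{t\in\mathbb T_\delta}|E_t+B(0,\delta)| .
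\]
The volume $|E_t+B(0,\delta)|$ is comparable to $\delta^d$ times the $\delta$-covering number of $E_t$. In particular, thickening $E_t$ by $O(\delta)$ changes it by a bounded factor. A set $T\subset\mathbb T_\delta$ is \emph{$\alpha$-diffuse} if $\#(T\cap J)\le|J|^\alpha\#T$ for every dyadic interval $J\subset[0,1)$ of length at least $\delta$.

We use the following case of the theorem of Wang and Wu.

\begin{theorem}[{\cite[Theorem 1.5]{WW}}]\label{thm:WW}
Let $1\le u<2$, $0<\alpha_2<\alpha_1<1$, $\alpha_0>0$ and $C_0\ge1$. There is $c_0>0$ such that the following holds for every $\delta\in(0,1)$. Let $L$ be a $\delta$-separated set of planar lines, with at most $C_0(r/\delta)^u$ elements in each ball of radius $r\in[\delta,1]$. For $\ell\in L$, let $Y(\ell)$ be a union of $\delta$-discs contained in the unit disc and in the $\delta$-neighbourhood of $\ell$. Assume that $|Y(\ell)|\ge\lambda\delta$ and that, for all $w\in\R^2$ and $r\in[\delta,1]$,
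\[
|Y(\ell)\cap B(w,\delta^{\alpha_1})|\le C_0\delta^{\alpha_2}|Y(\ell)|,
\qquad
|Y(\ell)\cap B(w,r)|\le\Gamma\,\delta^2(r/\delta)^{2-u}.
\]
Then
\[
\Bigl|\bigcup_{\ell\in L}Y(\ell)\Bigr|\ge
c_0\,\delta^{\alpha_0+u\alpha_1/2}\,\lambda^{1/2}\,\delta^{(u-1)/2}\,\Gamma^{-1/2}\sum_{\ell\in L}|Y(\ell)| .
\]
\end{theorem}

\begin{lemma}[Diffuse visits]\label{lem:diffuse}
Let $0<\gamma\le\frac12$, $0<\alpha<1$ and $\delta\le\lambda\le1$. Let $\pi$ be a measure on lines with $\pi(B(\ell,r))\le r^{2d-2\gamma}$ for all $\ell$ and all $r\in[\delta,1]$. Suppose that, for $\pi$-almost every $\ell$, the set $T_E(\ell)$ contains an $\alpha$-diffuse set $T(\ell)$ with $\lambda\le\delta\#T(\ell)\le2\lambda$. Then
\[
\lambda^{1+\gamma}|\pi|\le C_\alpha\,\delta^{-3\alpha}\vol_\delta(E).
\]
\end{lemma}

\begin{proof}
Constants in this proof may depend on $\alpha$, but not on $\delta$ or $\lambda$.

\emph{Step 1: $d=1$, with $\delta^{-2\alpha}$ in place of $\delta^{-3\alpha}$.}
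Put $u=2-2\gamma$, and let $L_0$ be a bounded set of full measure on which the hypothesis holds. We discretize as in \cite{FO}. Choose a maximal subset $L\subset L_0$ that has at most $(r/\delta)^u$ elements in each dyadic square of side $r\in[\delta,1]$. By maximality, each point of $L_0$ lies in such a square containing at least $\frac12(r/\delta)^u$ elements of $L$. The maximal squares with this property are disjoint and cover $L_0$. Summing their masses gives
\[
|\pi|\lesssim\delta^u\#L .
\]
By keeping one of the four parity classes of $\delta$-squares, we may also assume that $L$ is $\delta$-separated.

Let $Y(\ell)$ be the union of the $\delta$-discs centred at $(t,\ell(t))$, $t\in T(\ell)$. Its area is comparable to $\lambda\delta$. Since $T(\ell)$ is diffuse, the first non-concentration condition of Theorem~\ref{thm:WW} holds with $\alpha_1=\alpha$ and $\alpha_2=\alpha^2$. Moreover
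\[
|Y(\ell)\cap B(w,r)|\lesssim\delta\min(r,\lambda)\le\delta\,r^{2\gamma}\lambda^{1-2\gamma},
\]
so the second holds with $\Gamma=C(\lambda/\delta)^{1-2\gamma}$. A fixed dilation places all the discs in the unit disc. With $\alpha_0=\alpha$ we obtain
\[
\vol_\delta(E)\gtrsim\Bigl|\bigcup_LY(\ell)\Bigr|
\gtrsim\delta^{2\alpha}\lambda^{\frac12}\delta^{\frac12-\gamma}(\lambda/\delta)^{\gamma-\frac12}\,\lambda\delta\,\#L
=\delta^{2\alpha}\lambda^{1+\gamma}\delta^u\#L
\gtrsim\delta^{2\alpha}\lambda^{1+\gamma}|\pi| .
\]

\emph{Step 2: choice of a slicing direction.}
Let $d\ge2$, and let $f$ be the convolution of $\pi$ with the normalized indicator of $B(0,\delta)\subset\R^{2d}$. Then $f\lesssim\delta^{-2\gamma}$, and $\int_{B(\ell,r)}f\lesssim r^{2d-2\gamma}$ for $r\ge\delta$. The Fourier formula for Riesz energies \cite[Lemma 12.12]{Mattila} and a dyadic decomposition of $|\ell-\ell'|$ give
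\begin{equation}\label{eq:energy}
\int|\hat f(\xi)|^2|\xi|^{-2\gamma}d\xi
=C\iint\frac{f(\ell)f(\ell')}{|\ell-\ell'|^{2d-2\gamma}}\,d\ell\,d\ell'
\lesssim|\pi|\log(2/\delta).
\end{equation}
For a unit vector $\omega\in\R^d$, set
\[
M_{\omega,r}f(a,v)=\int_{w\in\R^2,\ |w|\le r}f(a+w_1\omega,\,v+w_2\omega)\,dw .
\]
Choose a Schwartz function $\psi\ge\mathbf 1_{B(0,1)}$ on $\R^2$ with compactly supported Fourier transform. Writing $\xi=(\xi_1,\xi_2)$, Plancherel's theorem gives
\[
\int f\,M_{\omega,r}f\lesssim r^2\int|\hat f(\xi)|^2\,|\hat\psi(r\omega\cdot\xi_1,r\omega\cdot\xi_2)|\,d\xi .
\]
The last factor vanishes outside a set of directions of measure
$O(\min\{1,(r|\xi|)^{-1}\})$. Since $2\gamma\le1$, this is $O((r|\xi|)^{-2\gamma})$. Average over $\omega$, use \eqref{eq:energy}, and sum over dyadic $r\in[\delta,1]$. We find a direction $\omega$ for which
\[
\int f\sum_rr^{2\gamma-2}M_{\omega,r}f\le K|\pi|,
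\qquad K=C\log^2(2/\delta).
\]
The set $G=\{\sum_rr^{2\gamma-2}M_{\omega,r}f\le2K\}$ therefore satisfies $\int_Gf\ge|\pi|/2$.

\emph{Step 3: integration over the slices.}
Rotate so that $\omega=e_d$. Write $\ell=(\ell',\ell_d)$, where $\ell'=(a',v')\in\R^{2d-2}$ ranges over a bounded set. For fixed $\ell'$, let $\pi_{\ell'}$ be the measure on planar lines with density $(\mathbf 1_Gf)(\ell',\cdot)$. Any disc of radius $r$ that it charges lies in a disc of radius $2r$ centred at a point of $G$. Hence $\pi_{\ell'}$ gives mass $O(Kr^{2-2\gamma})$ to discs of radius $r\in[\delta,1]$.

A line with $f(\ell)>0$ is within distance $\delta$ of a line satisfying the hypothesis of the lemma. Thus Step 1 applies to $\pi_{\ell'}/(CK)$ and the sets
\[
E^{\ell'}_t=\{s\in\R:(\ell'(t),s)\in E_t+B(0,3\delta)\}.
\]
It gives
\[
\lambda^{1+\gamma}|\pi_{\ell'}|\lesssim
K\delta^{-2\alpha}\,\delta\sum_t\bigl|\{s:(a'+tv',s)\in E_t+B(0,4\delta)\}\bigr| .
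\]
Integrate first in $a'$ and then in $v'$. The result is
$\lambda^{1+\gamma}|\pi|\lesssim K\delta^{-2\alpha}\vol_\delta(E)$, and $K\lesssim\delta^{-\alpha}$.
\end{proof}

Condition \eqref{eq:spread} has exactly the scaling needed to remove the diffuseness hypothesis. From now on, families $E$ are indexed by $\mathbb T_h$.

\begin{lemma}[Arbitrary visits]\label{lem:visits}
Let $0<\gamma\le\frac12$, and let $\pi$ be $\gamma$-spread at scale $h$. For every $E$ and every $\lambda\in[h,1]$,
\[
\pi\{\ell:h\#T_E(\ell)\ge\lambda\}\lessapprox\lambda^{-1-\gamma}\vol_h(E).
\]
\end{lemma}

\begin{proof}
Fix $\alpha\in(0,1)$. For each line in the set on the left, choose a dyadic interval $J(\ell)\subset[0,1)$ of length at least $h$ that maximizes $|J|^{-\alpha}\#(T_E(\ell)\cap J)$. Put $n(\ell)=\#(T_E(\ell)\cap J(\ell))$. Comparison with $[0,1)$ gives $hn(\ell)\ge h^\alpha\lambda$. Comparison with subintervals shows that $T_E(\ell)\cap J(\ell)$ becomes $\alpha$-diffuse when $J(\ell)$ is rescaled to $[0,1)$.

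Split the lines into $O(\log^2(2/h))$ classes on which $|J(\ell)|=\tau$ and $n\le n(\ell)<2n$, with $\tau$ and $n$ dyadic. Fix one class. Let $J=[t_0,t_0+\tau)$ be a dyadic interval, and let $I\subset\R^d$ be a dyadic cube of side $\tau$ and centre $z_0$. Denote by $L_{J,I}$ the lines of the class with $J(\ell)=J$ and $\ell(t_0)\in I$. During $J$ they visit $E$ only in the part
$E^{J,I}=(E_t\cap B(z_0,C\tau))_{t\in J}$.

Apply the map $(t,z)\mapsto((t-t_0)/\tau,(z-z_0)/\tau)$. It preserves velocities and sends $L_{J,I}$ into a fixed bounded set of lines. The new mesh is $\delta=h/\tau$. By \eqref{eq:spread} with $r=\tau\theta$, a ball of radius $\theta\in[\delta,1]$ in the new coordinates has mass at most $\tau^{d-\gamma}\theta^{2d-2\gamma}$. We may therefore use Lemma~\ref{lem:diffuse}, with $n\delta\ge h^\alpha\lambda/(2\tau)$ in place of $\lambda$. This yields
\[
\Bigl(\frac{h^\alpha\lambda}{\tau}\Bigr)^{1+\gamma}\tau^{\gamma-d}\,\pi(L_{J,I})
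\le C_\alpha h^{-3\alpha}\,\tau^{-d-1}\vol_h(E^{J,I}).
\]
The powers of $\tau$ cancel. By bounded overlap, $\sum_{J,I}\vol_h(E^{J,I})\lesssim\vol_h(E)$. Summing over $J$, $I$ and the classes proves the lemma, since $\alpha$ is arbitrary.
\end{proof}

\begin{lemma}[From visits to congestion]\label{lem:dual}
Let $\gamma>0$, $p=1+1/\gamma$ and $K\ge1$. Suppose that $|\pi|\lesssim1$ and that
\begin{equation}\label{eq:weak}
\pi\{\ell:h\#T_E(\ell)\ge\lambda\}\le K\lambda^{-1-\gamma}\vol_h(E)
\qquad\text{for all $E$ and all }\lambda\in[h,1].
\end{equation}
Then $F_{p,h}(\pi)\lessapprox K^{p-1}|\pi|$.
\end{lemma}

\begin{proof}
Write $g=g_h^\pi$. A line meets $O(1)$ cells in each time layer, so $\int_{\{g<1\}}g^p\le\int g\lesssim|\pi|$. For dyadic $\Lambda\ge1$, let $U=\{\Lambda\le g<2\Lambda\}$. Since $g\lesssim h^{-d}$, only $O(\log(2/h))$ of these sets are nonempty.

Let $E_t$ be the open $Ch$-neighbourhood of the section of $U$ at time $t$. Then $\vol_h(E)\lesssim|U|$, and each line $\ell$ meets $O(\#T_E(\ell))$ cells of $U$. We bound the left side of \eqref{eq:weak} by a geometric mean of its right side and $|\pi|$. Since $(1+\gamma)(1-1/p)=1$, summation over dyadic $\lambda\in[h,1]$ gives
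\[
\Lambda|U|\le\int_Ug\lesssim\sum_\lambda\lambda\,\pi\{h\#T_E\ge\lambda\}
\lesssim\log(2/h)\,|\pi|^{1/p}(K|U|)^{1-1/p}.
\]
Hence $\Lambda^p|U|\lessapprox K^{p-1}|\pi|$, and it remains to sum over $\Lambda$.
\end{proof}

For $p>3$, the factor $h^{-\eta}$ can be traded for an arbitrarily small loss in the exponent.

\begin{lemma}[Removing the mesh]\label{lem:remove}
Let $p>3$, $\gamma=1/(p-1)$ and $N>0$. Suppose that, for every $h$,
\[
F_{p,h}(\pi)\lessapprox N^p,
\qquad
\sum_D\pi(D)^2\lesssim N^2h^{2d-2\gamma},
\]
where $D$ runs over the dyadic cubes of side $h$ in $\R^{2d}$. Then $\|\rho_\pi\|_{L^q}\lesssim N$ and $\sup_hF_{q,h}(\pi)\lesssim N^q$ for $1\le q<p$.
\end{lemma}

\begin{proof}
Take a Littlewood--Paley decomposition of $\rho_\pi$ in the space variable. The low-frequency part has $L^q$ norm $O(|\pi|)$, and $|\pi|\lesssim N$ by the second hypothesis. The other parts $\Delta_h\rho_\pi$ are convolutions with rescalings of one Schwartz kernel, with frequencies $1/(2h)\le|\xi|\le2/h$. For each cell $J\times I$ and each $t\in J$ we have $\rho_t(I)\le\pi[J\times I]$. Thus $|\Delta_h\rho_\pi|$ is dominated by the spatial convolution of $g_h^\pi$ with $Ch^{-d}(1+|z|/h)^{-d-1}$, and
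\begin{equation}\label{eq:Lp}
\|\Delta_h\rho_\pi\|_{L^p}\lessapprox N .
\end{equation}

Let $\phi$ be a bounded, compactly supported probability density on $\R^{2d}$ with $|\hat\phi|\ge\frac12$ on $B(0,4)$. Put $f=\pi*h^{-2d}\phi(\cdot/h)$. By hypothesis, $\|f\|_2^2\lesssim N^2h^{-2\gamma}$. For $|\xi|\le2/h$ and $t\in[0,1]$,
\[
|\hat\rho_t(\xi)|=|\hat\pi(\xi,t\xi)|\le2|\hat f(\xi,t\xi)| .
\]
Let $\tilde f(\xi,v)$ be the Fourier transform of $f(a,v)$ in $a$. Apply Plancherel's theorem in the component of $v$ parallel to $\xi$, and the Cauchy--Schwarz inequality in the remaining components, which are bounded. This gives
\[
\int_\R|\hat f(\xi,t\xi)|^2dt\lesssim|\xi|^{-1}\int|\tilde f(\xi,v)|^2dv .
\]
Integrating in $\xi$, we obtain
\begin{equation}\label{eq:L2}
\|\Delta_h\rho_\pi\|_{L^2}^2\lesssim h\|f\|_2^2\lesssim N^2h^{1-2\gamma}.
\end{equation}
Since $\gamma<\frac12$, H\"older's inequality between \eqref{eq:Lp} and \eqref{eq:L2} gives $\|\Delta_h\rho_\pi\|_{L^q}\lesssim Nh^{b}$ with $b>0$ whenever $2\le q<p$. We sum over $h$. The case $q<2$ follows because the support is bounded.

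Finally, a line that meets $J\times I$ stays within $O(h)$ of $I$ throughout $J$. Hence
\begin{equation}\label{eq:max}
g_h^\pi(w)\lesssim h^{-d-1}\rho_\pi(B(w,Ch)),\qquad w\in\mathcal Z,
\end{equation}
and so $F_{q,h}(\pi)\lesssim\|\rho_\pi\|_{L^q}^q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spread}]
The first assertion follows from Lemmas~\ref{lem:visits} and~\ref{lem:dual}. For the second, apply Lemma~\ref{lem:remove} with $N=1$. Its remaining hypothesis holds because \eqref{eq:spread} gives $|\pi|\lesssim1$ and $\pi(D)\lesssim h^{2d-2\gamma}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}}

Put $\gamma=1/(p-1)$. We identify a pair $(x,y)$ with the line $\ell(t)=(1-t)x+ty$. We first treat marginals with a pointwise growth bound.

\begin{lemma}[Products of Frostman measures]\label{lem:product}
Let $0<\gamma<d$. Let $\mu',\nu'$ be measures on a bounded subset of $\R^d$ that give mass at most $r^{d-\gamma}$ to every ball of radius $r\in[h,1]$. Then $\pi=\mu'\otimes\nu'$ satisfies \eqref{eq:weak} with $K\lessapprox h^{-\chi(\gamma)}$. Consequently
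$F_{p,h}(\mu'\otimes\nu')\lessapprox h^{-\kappa(p)}|\mu'||\nu'|$.
\end{lemma}

\begin{proof}
Suppose first that $\gamma\le\frac12$. Consider the set in \eqref{eq:spread}, with $t_0\le\frac12$ by symmetry. Since $y=\ell(t_0)+(1-t_0)v$, the point $y$ lies in a ball of radius $2\theta$. Given $y$, the point $x=(\ell(t_0)-t_0y)/(1-t_0)$ lies in a ball of radius $2r$. A constant multiple of $\pi$ is therefore $\gamma$-spread at scale $h$, and Lemma~\ref{lem:visits} applies.

Now let $\gamma=k+\beta>\frac12$ with $k=\lfloor\gamma\rfloor$. Fix $E$ and $\lambda$, and put $L=\{h\#T_E\ge\lambda\}$. Let $P$ be the orthogonal projection onto a uniformly random subspace of dimension $d-k\ge1$. Then $\mathbb P(|Pw|\le r)\lesssim(r/|w|)^{d-k}$ by \cite[Lemma 3.11]{Mattila}. For each $x$ and each $r\in[h,1]$, a dyadic decomposition of $|x'-x|$ gives
\[
\mathbb E\,\mu'\{x':|P(x'-x)|\le r\}\lesssim r^{d-\gamma}\log(2/h).
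\]
Call $x$ \emph{good} for $P$ if this mass is at most $C\log^2(2/h)\,r^{d-\gamma}$ for every dyadic $r\in[h,1]$. Define good points $y$ in the same way, using $\nu'$. If $C$ is large, each point is good with probability at least $3/4$. So for some $P$, the pairs of good points carry at least half of $\pi(L)$.

Let $\bar\mu,\bar\nu$ be the images under this $P$ of the good parts of $\mu',\nu'$. The mass they give to a ball of radius $r\in[h,1]$ is
\[
\lessapprox r^{d-k-\beta}\le h^{-(\beta-\frac12)_+}\,r^{d-k-\frac12}.
\]
The family $\bar E=(PE_t)_t$ satisfies $T_E(\ell)\subset T_{\bar E}(P\ell)$. Projection does not increase covering numbers, so $\vol_h(\bar E)\lesssim h^{-k}\vol_h(E)$. Normalize $\bar\mu$ and $\bar\nu$, and apply the first case in dimension $d-k$ with exponent $\frac12$. This gives
\[
\pi(L)\lessapprox h^{-(2\beta-1)_+}\lambda^{-3/2}h^{-k}\vol_h(E)
\le h^{-\chi(\gamma)}\lambda^{-1-\gamma}\vol_h(E).
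\]
In both cases the last assertion follows from Lemma~\ref{lem:dual}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
(i) By Proposition~\ref{prop:W}(i), it suffices to show that
\begin{equation}\label{eq:bilinear}
F_{p,h}(\mu\otimes\nu)\lessapprox h^{-\kappa(p)}\,\cC_{p,h}(\mu)\,\cC_{p,h}(\nu).
\end{equation}
If $\gamma\ge d$, this follows from $g_h\le h^{-d}$ and $\int g_h\lesssim1$. Let $\gamma<d$. Denote by $I_r(x)$ the dyadic cube of side $r$ containing $x$, and set
\[
M(x)=\max_{h\le r\le1}r^{\gamma-d}\mu(I_r(x))\in[1,h^{-d}].
\]
Since $(\gamma-d)(p-1)=d+1-dp$, bounding the maximum by a sum gives
\[
\int M^{p-1}d\mu\lesssim\log(2/h)\,\cC_{p,h}(\mu).
\]
Let $\mu_i$ be the restriction of $\mu$ to $\{2^i\le M<2^{i+1}\}$, and define $\nu_j$ in the same way. Every dyadic cube of side $r\in[h,1]$ has $\mu_i$-mass at most $2^{i+1}r^{d-\gamma}$. So Lemma~\ref{lem:product} applies to constant multiples of $2^{-i}\mu_i$ and $2^{-j}\nu_j$. By homogeneity,
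\[
F_{p,h}(\mu_i\otimes\nu_j)\lessapprox h^{-\kappa(p)}\,2^{i(p-1)}|\mu_i|\;2^{j(p-1)}|\nu_j|
\lessapprox h^{-\kappa(p)}\,\cC_{p,h}(\mu)\,\cC_{p,h}(\nu).
\]
There are $O(\log^2(2/h))$ pairs $(i,j)$, and $g_h^\pi$ is linear in $\pi$. The triangle inequality in $L^p$ gives \eqref{eq:bilinear}.

(ii) For $0<s<1$, let $K_s\subset[0,1]$ be the symmetric Cantor set with two branches and ratio $2^{-1/s}$. It is covered by $O(h^{-s})$ intervals of length $h$, and its natural measure $\sigma_s$ gives mass $O(r^s)$ to intervals of length $r$. Choose $\gamma'=k+\beta<\min(\gamma,d)$, with $k\ge0$ an integer and $0<\beta<1$, and let
\begin{equation}\label{eq:cantor}
\mu=\nu=\delta_0^{\otimes k}\otimes\sigma_{1-\beta}\otimes\mathrm{Leb}_{[0,1)^{d-k-1}} .
\end{equation}
Then $m(t)\lesssim t^{-\gamma'}$ and $\gamma'(p-1)<1$. Proposition~\ref{prop:W}(ii) gives $\sup_hW_{p,h}<\infty$.

During one time layer, the sets $(1-t)K_{1-\beta}+tK_{1-\beta}$ are covered by $O(h^{-\min(1,2-2\beta)})$ intervals of length $h$. The cells met by straight flights therefore have total volume $O(h^{\chi(\gamma')})$. Every coupling has $\int g_h\ge1$, so H\"older's inequality gives $S_{p,h}\gtrsim h^{-(p-1)\chi(\gamma')}$. It remains to take $\gamma'$ close to $\min(\gamma,d)$.

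(iii) Let $N=h^{-1/2}$, and let $\mu=\nu$ be uniform on $\{0,\frac1N,\dots,\frac{N-1}N\}\times[0,1)^{d-1}$. Then $m(t)\lesssim1+(Nt)^{-1}$, so $W_{3,h}\lesssim1+(N^2h)^{-1}=2$.

The reduced fractions $a/b\in[0,1)$ with $b\le N$ lie in distinct time layers. At time $a/b$, the first coordinate of every flight belongs to $(bN)^{-1}\mathbb Z$. In the corresponding layer, $g_h$ is thus supported on a set of volume $O(hb/N)$, and its integral is at least $h$. By H\"older's inequality, this layer contributes at least a constant times $hN^2/b^2=b^{-2}$ to $F_{3,h}$. With $\varphi$ denoting Euler's function,
\[
S_{3,h}\gtrsim\sum_{b\le N}\varphi(b)b^{-2}\gtrsim\log N .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix a mesh $h_0$. Put $\gamma=1/(p-1)$ and $N^p=\cC_{p,h_0}(\mu)\,\cC_{p,h_0}(\nu)\ge1$. Let $\tilde\mu,\tilde\nu$ be obtained by spreading the mass of each dyadic cube of side $h_0$ uniformly over that cube. For $r\le h_0$,
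\[
r^{d+1-dp}\sum_I\tilde\mu(I)^p=r\|\tilde\mu\|_{L^p}^p ,
\]
where $I$ runs over dyadic cubes of side $r$. Hence $\cC_{p,h}(\tilde\mu)\le\cC_{p,h_0}(\mu)$ for every $h$, and likewise for $\tilde\nu$. As $\kappa(p)=0$, \eqref{eq:bilinear} gives $F_{p,h}(\tilde\mu\otimes\tilde\nu)\lessapprox N^p$ for every $h$.

For cubes of side $h$, Jensen's inequality gives
\[
\sum_I\tilde\mu(I)^2\le\Bigl(\sum_I\tilde\mu(I)^p\Bigr)^{\gamma}\le\cC_{p,h_0}(\mu)^\gamma h^{d-\gamma}.
\]
The same holds for $\tilde\nu$, and $N^{p\gamma}\le N^2$. The change of coordinates $(x,y)\mapsto(x,y-x)$ costs only a constant. So both hypotheses of Lemma~\ref{lem:remove} hold for $\tilde\mu\otimes\tilde\nu$, with constants independent of $h_0$. Moving the endpoints of a flight within their cubes displaces it by $O(h_0)$. Therefore
\[
F_{q,h_0}(\mu\otimes\nu)\lesssim F_{q,h_0}(\tilde\mu\otimes\tilde\nu)\lesssim N^q .
\]
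Together with Proposition~\ref{prop:W}(i), this proves \eqref{eq:main}. If $p_W>3$ and $q<p_W$, choose $p>\max(q,3)$ with $\sup_hW_{p,h}<\infty$. Then \eqref{eq:main} gives $q\le p_S$. Hence $p_S=p_W$.

For the last assertion, take \eqref{eq:cantor} with $k=0$ and $\beta=\frac12$. This is the configuration behind Kahane's Besicovitch set \cite{Kahane}. Proposition~\ref{prop:W}(ii) gives $p_W\ge3$. The four-corner set $K_{1/2}\times K_{1/2}$ has finite length and is purely unrectifiable, so almost all of its projections are null \cite[Theorem 18.1]{Mattila}. By Fubini's theorem, the union of all straight flights is a compact null set. The volume of the cells that meet it tends to zero, and H\"older's inequality gives $S_{q,h}\to\infty$ for every $q>1$. Thus $p_S=1$, and the first part forces $p_W=3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stag}}

We obtain \eqref{eq:spread} from the radial projection theorem of K.~Ren, which extends the planar result of Orponen, Shmerkin and Wang \cite{OSW}.

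\begin{theorem}[{\cite[Theorem 1.13]{Ren}}]\label{thm:Ren}
Let $d-1<\sigma<s\le d$. Let $\mu',\nu'$ be measures of mass at most one on $\R^{1+d}$, with disjoint compact supports. Assume that they vanish on hyperplanes and give mass $O(r^s)$ to balls of radius $r$. For every $\zeta>0$ there are $K<\infty$ and a set $\mathcal B$ with $(\mu'\otimes\nu')(\mathcal B)\le\zeta$ such that
\[
\nu'\{y\in T:(x,y)\notin\mathcal B\}\le Kr^\sigma
\]
for every $x\in\operatorname{supp}\mu'$, every $r>0$ and every tube $T$ of radius $r$ through $x$.
\end{theorem}

The statement in \cite{Ren} has no hypothesis on hyperplanes. Instead it also discards the pairs lying in an $r_0$-neighbourhood of a hyperplane whose mass exceeds a threshold, where $r_0$ can be chosen after the threshold. Under our hypothesis, compactness shows that there is no such neighbourhood when $r_0$ is small.

\begin{proof}[Proof of Theorem~\ref{thm:stag}]
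Fix $p\in(3,p_W)$. We construct a set $G_p$, of $\mu\otimes\nu$-measure arbitrarily close to one, on which the independent coupling has bounded congestion for all $q<p$.

Choose $p<p_1<p_2$ with $\sup_hW_{p_2,h}<\infty$. Let $\gamma>\gamma_1>\gamma_2$ be the reciprocals of $p-1$, $p_1-1$ and $p_2-1$. Let $A_r(x)\in\cA_r$ be the cell containing $x$, and set $M(x)=\sup_rr^{\gamma_1-d}\mu(A_r(x))$. By Proposition~\ref{prop:W}(i),
\[
\int M^{p_2-1}d\mu\le\sup_h\cC_{p_2,h}(\mu)\sum_rr^{(\gamma_1-\gamma_2)(p_2-1)}<\infty .
\]
The restriction $\mu'$ of $\mu$ to a large sublevel set of $M$ thus has mass close to one, and gives mass $O(r^{d-\gamma_1})$ to balls of radius $r$. Construct $\nu'$ in the same way, and apply Theorem~\ref{thm:Ren} with $s=d-\gamma_1$ and $\sigma=d-\gamma$.

Let $v(x,y)$ be the velocity of the flight between the space-time points $x$ and $y$. Let $\nu_x$ be the image of $\nu'$ under $v(x,\cdot)$. Let $\nu_x^\circ$ be the image of its restriction to $\{y:(x,y)\notin\mathcal B\}$, so that $\nu_x^\circ(B(v,r))\lesssim Kr^\sigma$. The maximal inequality for Radon measures \cite[Theorem 2.19]{Mattila} gives
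\[
\nu_x^\circ\bigl\{v:\ \nu_x(B(v,r))>N\nu_x^\circ(B(v,r))\text{ for some }r>0\bigr\}\lesssim1/N .
\]
Take $N$ large and integrate in $x$. Then repeat the argument with the marginals exchanged, writing $\mu_y$ for the image of $\mu'$ under $v(\cdot,y)$. For large $K'$, we conclude that
\begin{equation}\label{eq:thin}
\nu_x\bigl(B(v(x,y),r)\bigr)+\mu_y\bigl(B(v(x,y),r)\bigr)\le K'r^\sigma
\qquad\text{for all }r>0
\end{equation}
outside a set of arbitrarily small $\mu'\otimes\nu'$-measure. Let $G_p$ be the set of pairs in the product of the two sublevel sets that satisfy \eqref{eq:thin}.

Extend each flight to a line on $[0,1]$. Let $\Omega\subset G_p$ consist of the pairs whose line belongs to the set in \eqref{eq:spread}. By symmetry assume $t_0\ge\frac12$. If $\Omega$ is nonempty, fix $(x_0,y_0)\in\Omega$. Any two lines from $\Omega$ stay within $4\theta$ of each other. So every $(x,y)\in\Omega$ satisfies $|v(x,y_0)-v(x_0,y_0)|\le12\theta$. By \eqref{eq:thin}, these points $x$ lie in a set of $\mu'$-mass $O(K'\theta^\sigma)$.

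For fixed $x$, the departure precedes $t_0$ by at least $1/6$. The velocities $v(x,y)$ with $(x,y)\in\Omega$ therefore differ by at most $12r$. By \eqref{eq:thin}, these points $y$ have $\nu'$-mass $O(K'r^\sigma)$. Hence
\[
(\mu\otimes\nu)(\Omega)\lesssim K'^2(r\theta)^{d-\gamma}.
\]
Extending flights only increases the loads, so Proposition~\ref{prop:spread} gives
$\sup_hF_{q,h}(\mathbf 1_{G_p}\,\mu\otimes\nu)<\infty$ for $q<p$.

Finally, choose $N'$ such that $G_0=\{d\pi/d(\mu\otimes\nu)\le N'\}$ has $\pi(G_0)\ge1-\zeta/2$. Take a sequence of exponents $p\uparrow p_W$, and sets $G_p$ whose complements have total $\mu\otimes\nu$-measure at most $\zeta/(2N')$. The intersection $G$ of $G_0$ with these sets has the required properties.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}

\begin{proof}
By Theorem~\ref{thm:main}, $\sup_hV_h(\mu\otimes\nu)<\infty$. The cell averages of $\rho_{\mu\otimes\nu}$ are at most $g_h^{\mu\otimes\nu}$. Hence $\rho_{\mu\otimes\nu}\in L^q$ and $V_0(\mu\otimes\nu)<\infty$. The sublevel sets of the entropy in $\Pi(\mu,\nu)$ are weakly compact in $L^1(\mu\otimes\nu)$, and the penalties are convex and weakly lower semicontinuous. So minimizers exist. They are unique by strict convexity of the entropy.

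\emph{Step 1: lower bound.}
During a time interval $J$, a line crosses $(1+|v|_1)|J|/h+O(1)$ grid hyperplanes. Suppose that, for one pair of space-time coordinates, two crossings coincide at two different times. The projection of the line onto these coordinates then passes through two points with dyadic rational coordinates. So the line lies in one of countably many hyperplanes. Such lines are $\mu\otimes\nu$-negligible, because $\rho_{\mu\otimes\nu}$ is absolutely continuous.

Almost every line therefore meets $(1+|v|_1)|J|/h+O(1)$ cells during $J$. For continuous $\varphi$, it follows that
\[
h^{-d}\sum_{A\text{ met by }\ell}\ \int_A\varphi\ \longrightarrow\ (1+|v|_1)\int_0^1\varphi(t,\ell(t))\,dt
\]
boundedly and almost everywhere. Let $\pi_h\to\pi$ weakly in $L^1(\mu\otimes\nu)$ along a subsequence. By uniform integrability and Egorov's theorem, $g_h^{\pi_h}\to i_\pi$ weakly as measures. Lower semicontinuity of the $L^q$ norm and of the entropy gives $\liminf V_h(\pi_h)\ge V_0(\pi)$. Every subsequence has such a further subsequence, so $\liminf_h\min V_h\ge\min V_0$.

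\emph{Step 2: upper bound.}
Fix $\alpha\in(0,1)$. Split $\pi_0$ into finitely many parts $\pi^j$ whose velocities lie within $\alpha$ of vectors $v_j$. If a line of $\pi^j$ meets $A=J\times I$, then throughout $J$ it stays in
\[
A^j=\{(t,z):\ t\in J,\ \operatorname{dist}(z-(t-s)v_j,I)\le\alpha h\text{ for some }s\in J\}.
\]
Hence $h\,\pi^j[A]\le\rho_{\pi^j}(A^j)$. Each time section of $A^j$ is the $\alpha h$-neighbourhood of a cube swept along the vector $hv_j$. Thus $|A^j|=h^{d+1}(1+|v_j|_1+O(\alpha))$. The Lebesgue differentiation theorem gives
\[
\limsup_{h\to0}g_h^{\pi_0}\le i_{\pi_0}+C\alpha\,\rho_{\pi_0}\qquad\text{almost everywhere},
\]
and we let $\alpha\to0$. By \eqref{eq:max}, the functions $g_h^{\pi_0}$ are dominated by a multiple of the maximal function of $\rho_{\pi_0}$, which is in $L^q$. The reverse Fatou lemma gives $\limsup_hV_h(\pi_0)\le V_0(\pi_0)$. With Step 1, both $\min V_h$ and $V_h(\pi_0)$ converge to $\min V_0$.

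\emph{Step 3: convergence of the plans.}
Let $\bar\pi=(\pi_0+\pi_h)/2$. Minimality of $\pi_h$, convexity of $F_{q,h}$ and Pinsker's inequality give
\begin{align*}
V_h(\pi_0)-V_h(\pi_h)&\ge V_h(\pi_0)+V_h(\pi_h)-2V_h(\bar\pi)\\
&\ge H(\pi_0\,\|\,\bar\pi)+H(\pi_h\,\|\,\bar\pi)\gtrsim\|\pi_0-\pi_h\|_{\mathrm{TV}}^2 .
\end{align*}
The left side tends to zero.
\end{proof}

\end{document}
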